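# A Short Proof that the Losses from Integration in Matching Markets can be Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega (2019) showed that merging marriage markets can worsen the average spouse rank by asymptotically 37.5% of the length of the preference lists, whichever stable matchings are used. This note gives a shorter proof of a stronger result. For any $\kappa\ge 2$ communities of $n$ men and $n$ women each, one explicit preference profile forces an average loss of $(N-1)(N-2)/(2N^2)$ of the list, where $N=\kappa n$. This fraction tends to 50%, and no profile with strict and complete preferences forces a larger one.

## 1. Introduction

When separate matching markets merge, participants gain both potential partners and competitors. Which effect dominates matters for decisions such as whether school districts should share an admissions system. Ortega (2018) proves that, under stable matching, a merger of marriage markets harms at most half of the agents. Aue et al. (2020) study mergers of school districts, and Gersbach and Haller (2021) compare the numbers of losers across several types of market.

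Although the losers are never a majority, their losses can outweigh the gains of everyone else. Consider $\kappa$ communities, each with $n$ men and $n$ women, and measure an agent's gain by the improvement in the rank of their spouse, as a fraction of their preference list. The main theorem of Ortega (2019, Proposition 3), stated for $n$ and $\kappa$ even, is that for some preferences the average gain is at most
$$-\frac38+\frac{3}{4\kappa n}$$
for every choice of stable matchings before and after the merger. Its proof clones an eight-agent example, extends the preferences to the clones by lexicographic rules, and sums the resulting progression of losses. Kumar et al. (2022), who solve the analogous problem for housing markets, describe this bound as the best available and note that it has not been proved tight.

I prove the theorem with a single chain of displacements: one woman has only one possible husband, and that marriage determines all the others. The same construction works for every $n\ge1$ and $\kappa\ge2$, and it specifies at most three entries of each preference list. It needs no base example, cloning or lexicographic rules, and it is checked directly from the definition of stability.

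The construction also raises the asymptotic loss from $3/8$ to $1/2$ (Proposition 2). A separate argument shows that it is optimal at every market size (Proposition 1). Readers interested only in Ortega's theorem can go directly to Proposition 2, whose proof does not use Proposition 1.

## 2. Model

The model is that of Ortega (2019). A *society* $S$ consists of $\kappa\ge2$ disjoint *communities* $C_1,\dots,C_\kappa$, each with $n\ge 1$ men and $n$ women. Let $N=\kappa n$. Each agent strictly ranks all $N$ agents on the other side and prefers any of them to being single. These data form an *extended matching problem* (EMP). The position of $y$ on the list of $x$ is $\mathit{rk}_x(y)\in\{1,\dots,N\}$, with $1$ the best.

A man and a woman *block* a matching if they prefer each other to what it assigns them. A matching of a set of communities is *stable* if no pair from those communities blocks it. Stable matchings exist (Gale and Shapley, 1962). They leave nobody single, since otherwise a single man and a single woman would block.

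A *stable matching scheme* $\sigma$ chooses a stable matching for each set of communities. Its choices for $C_1,\dots,C_\kappa$ together form the matching $\mu$ *before integration*. Its choice for $S$ is the matching $\nu$ *after integration*. Write $R(\mu)=\sum_x \mathit{rk}_x(\mu(x))$ for the sum of spouse ranks over all $2N$ agents, and likewise $R(\nu)$. Dividing by the number of agents and the length of a list gives the *average gains from integration*,
$$\overline\Gamma(\sigma)=\frac{R(\mu)-R(\nu)}{2N^2}.$$

## 3. Results

A small case illustrates the construction. Spouses before integration are underlined, spouses after integration are boxed, and dots stand for the remaining agents, if any, in any order.

**Example.** Let $\kappa=2$ and $n=3$, with the odd indices in one community and the even indices in the other.

$$
\begin{array}{ll}
m_1:\ \underline{w_1}\succ\cdots\succ\boxed{w_6} & \qquad w_1:\ \boxed{m_2}\succ\underline{m_1}\succ\cdots\\
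m_2:\ \underline{w_2}\succ\cdots\succ\boxed{w_1}\succ w_6 & \qquad w_2:\ \boxed{m_3}\succ\underline{m_2}\succ\cdots\\
m_3:\ \underline{w_3}\succ\cdots\succ\boxed{w_2}\succ w_6 & \qquad w_3:\ \boxed{m_4}\succ\underline{m_3}\succ\cdots\\
m_4:\ \underline{w_4}\succ\cdots\succ\boxed{w_3}\succ w_6 & \qquad w_4:\ \boxed{m_5}\succ\underline{m_4}\succ\cdots\\
m_5:\ \underline{w_5}\succ\cdots\succ\boxed{w_4}\succ w_6 & \qquad w_5:\ \boxed{m_6}\succ\underline{m_5}\succ\cdots\\
m_6:\ \boxed{w_5}\succ\underline{w_6}\succ\cdots & \qquad w_6:\ \underline{m_6}\succ\cdots\succ\boxed{m_1}
\end{array}
$$

The proof of Proposition 2 shows that stability forces these marriages. Six agents gain one position, four lose four, and two lose five. Hence $\overline\Gamma(\sigma)=-20/72$, while Ortega's bound at this size is $-18/72$.

How large a loss can be forced in general? Ortega (2019, Proposition 2) shows that every stable matching scheme has $\overline\Gamma(\sigma)\ge-\frac12+\frac1N$. Refining his count gives the following guarantee for a well-chosen scheme.

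**Proposition 1.** *Every EMP has a stable matching scheme $\sigma$ with*
$$\overline\Gamma(\sigma)\ge-\frac{(N-1)(N-2)}{2N^2}.$$

*Proof.* I use one classical fact (Roth, 1982, Theorem 6): there is a stable matching, the man-optimal one, such that no matching makes all men strictly better off. The same holds for women and the woman-optimal stable matching.

Fix stable matchings for all proper subsets of the communities, which determines $\mu$. Suppose for a contradiction that every stable matching $\nu$ of $S$ satisfies
$$R(\nu)-R(\mu)>(N-1)(N-2).\tag{1}$$
Given $\nu$, call an agent a *winner* or a *loser* if they are strictly better or worse off than under $\mu$.

As observed by Ortega (2018), the former spouse of a loser is a winner, since otherwise the two would block $\nu$. A couple of $\mu$ therefore contributes at most $N-2$ to the left side of (1) if it contains a loser, and at most $0$ otherwise. So (1) requires each of the $N$ couples to contain one loser and one winner.

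Let $a\le b$ be the numbers of losers on the two sides, so that $a+b=N$, and suppose $a\ge1$. The number of man–woman pairs of losers who are not married to each other under $\nu$ is at least
$$a(b-1)=N-2+(a-1)(b-2)\ge N-2.$$
By stability, each such pair has a member who ranks the other below their own spouse. An agent $x$ ranks exactly $N-\mathit{rk}_x(\nu(x))$ agents below their spouse, so the losers' spouse ranks under $\nu$ sum to at most $N^2-(N-2)$. Under $\mu$ they sum to at least $N$, and the winners gain at least $N$ positions in total. Thus $R(\nu)-R(\mu)\le N^2-3N+2$, contradicting (1). Hence $a=0$: in every stable matching, one whole side wins and the other loses.

The men cannot all lose in the man-optimal stable matching, so they all win there. In particular, no man has his first choice under $\mu$. Likewise, all women win in the woman-optimal stable matching $\nu$, where each man loses at most $N-2$ positions. Then $R(\nu)-R(\mu)\le N(N-2)-N=N^2-3N$, again contradicting (1). ∎

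The main result shows that this loss can be unavoidable.

**Proposition 2.** *For all $n\ge1$ and $\kappa\ge2$, there is an EMP in which every stable matching scheme $\sigma$ has*
$$\overline\Gamma(\sigma)=-\frac{(N-1)(N-2)}{2N^2}.$$
*This is at most $-\frac38+\frac{3}{4\kappa n}$ whenever $\kappa n\ne3$, and in particular whenever $\kappa$ or $n$ is even.*

*Proof.* For $1\le i\le N$, place man $m_i$ and woman $w_i$ in the community $C_j$ with $j\equiv i \pmod\kappa$. Consecutive indices then belong to different communities. The preferences are

$$
\begin{array}{lll}
m_1: & \underline{w_1}\succ\cdots\succ\boxed{w_N} & \\
m_i: & \underline{w_i}\succ\cdots\succ\boxed{w_{i-1}}\succ w_N & \quad(1<i<N)\\
m_N: & \boxed{w_{N-1}}\succ\underline{w_N}\succ\cdots & \\[6pt]
w_i: & \boxed{m_{i+1}}\succ\underline{m_i}\succ\cdots & \quad(1\le i<N)\\
w_N: & \underline{m_N}\succ\cdots\succ\boxed{m_1} &
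\end{array}
$$

*Before integration,* $m_i$ and $w_i$ are each other's favourites within their community, so they marry. Each couple has ranks $1$ and $2$, so $R(\mu)=3N$.

*After integration,* no man $m_i$ with $i>1$ marries $w_N$, because he prefers $w_{i-1}$, who ranks him first. So $w_N$ marries $m_1$. Every other woman $w_i$ is the first choice of $m_i$, so she marries him or someone she prefers, that is, $m_i$ or $m_{i+1}$. Since $m_1$ is taken, $w_1$ marries $m_2$. Then $m_2$ is taken, and inductively $w_i$ marries $m_{i+1}$ for all $i<N$.

The two ranks sum to $2N$ in the couple $(m_1,w_N)$, to $2$ in the couple $(m_N,w_{N-1})$, and to $N$ in each of the other $N-2$ couples. Thus $R(\nu)=N^2+2$, and
$$\overline\Gamma(\sigma)=\frac{3N-N^2-2}{2N^2}=-\frac{(N-1)(N-2)}{2N^2}=-\frac38+\frac3{4N}-\frac{(N-2)(N-4)}{8N^2}.$$
Finally, $(N-2)(N-4)\ge0$ for every integer $N\neq3$. ∎

The inequality is strict for all $N\ge5$. The exception $N=3$ lies outside Ortega's theorem, and Proposition 1 shows that it cannot be removed.

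The ingredients of the construction have precedents. The idea that winners should move from their second choice to their first, while losers fall from their first, is from Ortega (2019). For $N=2$, the profile is the example in Ortega (2018, Proposition 1). Aue et al. (2020, Example 1) give a three-student market in which a merger sets off a chain of rejections. Cyclic lists with a common last choice are also a familiar way to make the deferred acceptance algorithm run as long as possible; on that worst case, see Itoga (1978) and Kapur and Krishnamoorthy (1985).

The new step is to use such a chain to put all losers but one on the same side of the market. In Ortega's construction, the losers are split evenly between the sides and marry one another. Stability then prevents them from all being near the bottom of their lists, and their losses range from $N/2$ to $N-1$ positions. Here all but two losers marry winners, and every loser falls by at least $N-2$ positions.

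## 4. Conclusion

For $\kappa\ge2$ balanced communities of equal size with strict and complete preferences, the largest average loss that stability can force is exactly
$$\frac{(N-1)(N-2)}{2N^2}=\frac12-\frac{3}{2N}+\frac1{N^2}$$
of the length of a preference list. The limit of one half is the same as the one Kumar et al. (2022) obtain for housing markets.

Both proofs rely on everyone being married before and after integration. They do not determine the worst case when communities are unbalanced or some partners are unacceptable.
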